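# Fastest Rates for Bayesian Reconstructions of *m, n*-Patterns with a Regular Jump

Claude

*Autonomous unpublished manuscript*

An $m,n$-pattern drawn from a known a priori distribution is to be reconstructed from its colors at $r$ points chosen in advance. The loss is the length of the wrongly colored set, and $B_r$ is the Bayes risk for the best choice of points. The break points of the pattern may depend on each other in any way. Each is called regular or singular according to the Lebesgue decomposition of their mean measure. Suppose that, with positive probability, there is a regular jump and there are at most $s$ singular break points. It is proved that $B_r$ is not $o(1/r)$ if $s=0$, not $o(1/(r\log^2 r))$ if $s=1$, and not $o(r^{-s})$ if $s\ge2$. Examples attain each rate whenever $n\ge s+2$. For $n\ge3$ it is also proved that $r^{n-1}B_r\to\infty$. Along a subsequence this divergence can be arbitrarily slow, even when every break point is uniformly distributed on an interval.

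*AMS subject classifications.* Primary 62C10; Secondary 62K05, 94A29.

*Key words and phrases.* Pattern, sample points, Bayes risk, singular distribution, entropy, quantization.

## 1. Introduction and summary

Moore (1974), following Switzer (1967), considered the recovery of a coloring from its values at finitely many points. His $m,n$-patterns are the colorings of $[0,1]$ with at most $m$ colors and at most $n$ cells. He described all the a priori distributions on these patterns and showed that a Bayesian loses nothing by using fixed sample points. He left aside the general problem of choosing the points, and solved it in one example with $n=2$, where the risk is of order $1/r$.

This paper asks how small the best choice of $r$ points can make the Bayes risk $B_r$. The a priori distribution is fixed, $r$ tends to infinity, and the loss is given by Lebesgue measure, as in Moore's example. The order $1/r$ is always available. A lower bound needs some hypothesis, because the risk vanishes when the pattern is known. We suppose that, with positive probability, some jump belongs to the absolutely continuous part of the mean measure of the break points. Nothing is supposed about their joint distribution, so a sample point near one break point may help to locate another.

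Suppose that such a jump is accompanied by at most $s$ singular break points, and put

$$\varphi_0(r)=\frac1r,\qquad \varphi_1(r)=\frac1{r\log^2r},\qquad \varphi_s(r)=\frac1{r^{s}}\quad(s\ge2).$$

The main result is that $B_r=o(\varphi_s(r))$ is impossible, while $B_r=O(\varphi_s(r))$ occurs for every $s\le n-2$. Thus no dependence among absolutely continuous jumps improves the order $1/r$ for all large $r$. One singular break point can improve it by the factor $\log^2r$, and by no more. The constants depend on the a priori distribution, and their best values are not sought.

The closest earlier work is in quantization theory, since the sample points quantize each break point separately. For one variable with an absolutely continuous component, the order $1/r$ is classical (Graf and Luschgy (2000)). Separate quantization of dependent variables at high resolution is treated by Zamir and Berger (1999) and by Misra, Goyal and Varshney (2011), for variables having a joint density. Without a joint density, the classical argument counts the possible observations and gives $B_r\ge cr^{-(n-1)}$. We know of no better general bound. For $n\ge3$, that exponent cannot be improved in a bound valid for every large $r$ (Theorem 5.2). The rates $\varphi_s$ are obtained by comparing designs of different sizes: if $r$ points locate an absolutely continuous jump unusually well, then no set of $2r$ points can learn much more from that jump.

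Section 2 contains the definitions and a reduction, which is proved in the Appendix. Three entropy inequalities are given in Section 3, and the lower bounds are deduced in Section 4. The examples which show that they are sharp are constructed in Section 5.

## 2. Regular and singular break points

Let $m,n\ge2$ and let $K$ be a set of $m$ colors. An $m,n$-pattern is a function $a:[0,1]\to K$ which is constant on each member of a partition of $[0,1]$ into at most $n$ intervals, some of which may be single points. Let $A$ be the set of these patterns.

A *break point* of $a$ is a point $t\in(0,1)$ in no neighborhood of which $a$ is constant. It is a *jump* if $a(t-)\ne a(t+)$. The break points are denoted by $T_1<\dots<T_k$, where $k\le n-1$. The *type* of $a$ consists of $k$, the colors at $0,T_1,\dots,T_k,1$, and the colors of the open intervals between these points. There are finitely many types. An a priori distribution $\lambda$ is a Borel distribution of the type and the break points.

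Write $|E|$ for the Lebesgue measure of $E$, and $\ell(a,b)=|\{x:a(x)\ne b(x)\}|$. Define

$$B_r=\inf_{D,\delta}\int_A\ell\big(a,\delta(a|_D)\big)\,d\lambda(a),$$

where $D\subset[0,1]$ has at most $r$ points and $\delta$ maps $K^D$ into $A$. Randomized rules and random sample points give averages of these risks, and so do not lower the infimum (compare Moore (1974), Theorem 3.1).

The sequence $B_r$ is nonincreasing, and

$$B_r\le (n-1)/r.\tag{2.1}$$

Indeed, divide $[0,1]$ into $r$ equal intervals and give each the color of its midpoint. The result belongs to $A$. Apart from a finite set, it is wrong only in intervals whose interior contains a break point.

Let $\nu(E)$ be the expected number of break points in $E$. Let $f$ be a finite Borel density of the absolutely continuous part of $\nu$, and let $S$ be a Borel set with $|S|=0$ which carries the singular part.

**DEFINITION.** A break point is *singular* if it lies in $S$, and *regular* otherwise. The distribution $\lambda$ is *of class $s$* if, with positive probability, the pattern has both a regular jump and at most $s$ singular break points.

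Two choices of $S$ differ by a $\nu$-null set, so the choice is immaterial. If there is a regular jump with positive probability, then $\lambda$ is of class $n-2$. If moreover $\nu$ is absolutely continuous, then $\lambda$ is of class $0$.

A set $D$ of $q$ points divides the real line into $q$ points and $q+1$ open intervals. Denote by $[t]_D$ the one which contains $t$.

**PROPOSITION 2.1.** *Let $\lambda$ be of class $s$. There are an event $G$ with $\lambda(G)>0$, a constant $M$, and disjoint sets $J,J'\subset\{1,\dots,n-1\}$, with $J$ nonempty and $J'$ having at most $s$ elements, such that under $P=\lambda(\,\cdot\mid G)$:*

1. *each $T_i$, $i\in J$, has a density bounded by $M$;*
2. *for each finite $D$, the observation $a|_D$ is almost surely a function of $([T_i]_D:i\in J\cup J')$;*
3. *for each $r$ we have $B_r>0$, and there are a set $D_r$ of at most $r$ points and functions $\hat T_{i,r}$ of $Y_r=a|_{D_r}$ with*
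$$E|T_i-\hat T_{i,r}|\le MB_r\qquad(i\in J).$$

The proof is in the Appendix.

## 3. Entropy inequalities

Logarithms are natural unless a base is shown, and $H$ denotes the entropy of a variable with finitely many values. We use its elementary properties (Cover and Thomas (2006), Chapter 2). In particular,

$$H(X\mid Y)\le E[-\log p(X\mid Y)]$$

for every family $p(\cdot\mid y)$ of probability distributions.

In this section $T$ takes values in $[0,1]$ and has a density bounded by $M$. The variable $Y$ takes finitely many values, $\hat T$ is a real function of $Y$, and $\Delta=E|T-\hat T|$. Necessarily $\Delta>0$.

The first inequality is a form of the lower bound of Shannon (1959). See Koch and Vazquez-Vilar (2015) for variational arguments of this kind in quantization.

**PROPOSITION 3.1.** $H(Y)\ge-\log(2eM\Delta)$.

**PROOF.** Let $p(y)=P(Y=y)$, and let $t_y$ be the value of $\hat T$ when $Y=y$. By Jensen's inequality,

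$$-H(Y)-1=E\log\big(p(Y)e^{-|T-\hat T|/\Delta}\big)\le\log\sum_yp(y)\int_{-\infty}^\infty Me^{-|t-t_y|/\Delta}\,dt=\log(2M\Delta).\qquad\square$$

The next result limits what can be learned from new sample points. The square root in (3.1) is responsible for the exponent 2 in $\varphi_1$.

**PROPOSITION 3.2.** *If $D$ has at most $q$ points, $q\ge1$, then*

$$H([T]_D\mid Y)\le3\sqrt{Mq\Delta},\tag{3.1}$$

$$H([T]_D\mid Y)\le2+\log(1+Mq\Delta).\tag{3.2}$$

**PROOF.** For $\sigma>0$, let $\mu_t$ be the probability measure with density $(2\sigma)^{-1}e^{-|x-t|/\sigma}$. The triangle inequality gives $\mu_{t'}\ge e^{-|t-t'|/\sigma}\mu_t$. Almost surely $[T]_D$ is an open interval. Using $\mu_{\hat T}$ as a conditional distribution for it, we get

$$H([T]_D\mid Y)\le E\big[-\log\mu_{\hat T}([T]_D)\big]\le\frac\Delta\sigma+E\big[-\log\mu_T([T]_D)\big].\tag{3.3}$$

Let $I=(\alpha,\beta)$ be a component of $\mathbb R\setminus D$, and let $t\in I$. Put $u=(t-\alpha)/\sigma$ and $v=(\beta-t)/\sigma$, infinite values being allowed. Then

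$$\mu_t(I)=\tfrac12(1-e^{-u})+\tfrac12(1-e^{-v}).\tag{3.4}$$

By concavity of the logarithm,

$$-\log\mu_t(I)\le-\tfrac12\log(1-e^{-u})-\tfrac12\log(1-e^{-v}).$$

Now $\int_0^\infty-\log(1-e^{-u})\,du=\pi^2/6<2$. Each finite end point of $I$ therefore contributes at most $\sigma$ to $\int_I-\log\mu_t(I)\,dt$. The components have at most $2q$ finite end points in all, so the last term of (3.3) is at most $2Mq\sigma$. The choice $\sigma=\sqrt{\Delta/(Mq)}$ gives (3.1).

From (3.4) we also have $\mu_t(I)\ge\frac12(1-e^{-|I|/\sigma})$. Since $1-e^{-x}\ge x/(1+x)$, it follows that $1/\mu_t(I)\le2(1+\sigma/|I|)$. There are fewer than $q$ bounded components, and $P(T\in I)\le M|I|$ for each. By Jensen's inequality,

$$E\big[-\log\mu_T([T]_D)\big]\le\log E\big[1/\mu_T([T]_D)\big]\le\log\big(2(1+Mq\sigma)\big).$$

The choice $\sigma=\Delta$ gives (3.2). $\square$

## 4. Lower bounds for the Bayes risk

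We use the notation of Proposition 2.1 and compute entropies under $P$. The letter $C$ denotes constants which may depend on $\lambda$, $n$ and $s$. Put

$$b_j=2^jB_{2^j}\qquad(j=0,1,\dots).$$

By (2.1) and Proposition 2.1, $0<b_j\le n-1$. Proposition 3.1, applied to any $T_i$ with $i\in J$, gives

$$H(Y_r)\ge-\log B_r-\log(2eM^2).\tag{4.1}$$

**PROPOSITION 4.1.** *If $\lambda$ is of class $s$, then for every $l\ge1$*

$$-\log b_l\le(s-1)\,l\log2+C+C\sum_{j<l}\sqrt{b_j}.\tag{4.2}$$

**PROOF.** Let $D=D_1\cup D_2\cup D_4\cup\dots\cup D_{2^l}$, and put

$$Z=([T_i]_D:i\in J'),\qquad X_j=([T_i]_{D_{2^j}}:i\in J).$$

Since $D$ has fewer than $2^{l+1}$ points, $H(Z)\le s(l+2)\log2$. Also $H(X_0)\le(n-1)\log3$. For $j\le l$, the observation $Y_{2^j}$ is almost surely a function of $(Z,X_j)$. The chain rule therefore gives

$$H(Y_{2^l})\le H(Z,X_0,\dots,X_l)\le H(Z)+H(X_0)+\sum_{j<l}H(X_{j+1}\mid Y_{2^j}).$$

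Apply (3.1) to each coordinate of $X_{j+1}$, with $q=2^{j+1}$ and $\Delta\le MB_{2^j}$. This yields

$$H(X_{j+1}\mid Y_{2^j})\le3(n-1)M\sqrt{2b_j}.$$

On the other hand, $H(Y_{2^l})\ge l\log2-\log b_l-C$ by (4.1). $\square$

**THEOREM 4.1.** *If $\lambda$ is of class $s$, then*

$$\limsup_{r\to\infty}B_r/\varphi_s(r)>0.$$

**PROOF.** Suppose that $B_r=o(\varphi_s(r))$.

If $s=0$, then $b_l\to0$. The left side of (4.2) is eventually positive, while the right side is $-l\log2+o(l)$.

If $s=1$, then $\sqrt{b_l}=o(1/l)$. The left side of (4.2) is eventually at least $2\log l$, while the right side is $o(\log l)$.

If $s\ge2$, then $2^{(s-1)l}b_l\to0$, so $\sum\sqrt{b_j}$ converges. But then (4.2) shows that $2^{(s-1)l}b_l$ is bounded away from zero.

Each case gives a contradiction. $\square$

For class $0$ we can also say how often the order $1/r$ must occur.

**THEOREM 4.2.** *Let $\lambda$ be of class $0$. For every $\varepsilon>0$ there is a $c>0$ such that*

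$$\liminf_{l\to\infty}\frac1l\,\#\{j<l:B_{2^j}\ge c2^{-j}\}\ge\frac1{n-1}-\varepsilon.$$

**PROOF.** Here $J'$ is empty, so $Y_{2^j}$ is almost surely a function of $X_j$. Put $H_j=H(Y_{2^j})$. Fix an integer $h\ge2$, and take $c>0$ with $3(n-1)M\sqrt{2^hc}\le1$. We have

$$H_{j+h}-H_j\le H(X_{j+h}\mid Y_{2^j}).$$

By (3.1), the right side is at most $1$ when $b_j<c$. By (3.2) and $b_j\le n-1$, it is always at most $(n-1)(h\log2+C)$, with $C$ independent of $h$.

Let $N(l)$ be the number of $j<l$ with $b_j\ge c$. Sum over $j<l$, and use $H_j\ge j\log2-C$, which follows from (4.1). As $l\to\infty$ with $h$ fixed,

$$hl\log2-O(1)\le\sum_{j=l}^{l+h-1}H_j-\sum_{j=0}^{h-1}H_j\le l+N(l)(n-1)(h\log2+C).$$

Hence

$$\liminf_{l\to\infty}\frac{N(l)}l\ge\frac{h\log2-1}{(n-1)(h\log2+C)}.$$

It remains to take $h$ large. $\square$

The last bound of this section admits no exceptional values of $r$.

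**THEOREM 4.3.** *Let $n\ge3$, and suppose that there is a regular jump with positive probability. Then $r^{n-1}B_r\to\infty$.*

**PROOF.** Apply Proposition 2.1 with $s=n-2$. Fix $i\in J$ and write $T=T_i$. Let $q\ge1$ and $r\ge\max(q,1/B_q)$. Let $Z$ consist of the variables $[T_{i'}]_{D_q\cup D_r}$ for the other indices $i'\in J\cup J'$. It takes at most $(4r+1)^{n-2}$ values.

Almost surely, $Y_q$ is a function of $(Z,[T]_{D_q})$ and $Y_r$ is a function of $(Z,[T]_{D_r})$. By the chain rule and (3.2),

$$\begin{aligned}H(Y_r)&\le H(Z)+H([T]_{D_q})+H([T]_{D_r}\mid Y_q)\\&\le(n-2)\log(4r+1)+\log(2q+1)+2+\log(1+M^2rB_q)\\&\le(n-1)\log r+\log(qB_q)+C,\end{aligned}$$

where $C$ depends on neither $q$ nor $r$. With (4.1), this gives a constant $c>0$ such that

$$\liminf_{r\to\infty}r^{n-1}B_r\ge\frac c{qB_q}\qquad\text{for every }q.$$

If $\inf_qqB_q=0$, the theorem follows. Otherwise $r^{n-1}B_r\ge r^{n-2}\inf_qqB_q\to\infty$. $\square$

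## 5. Examples

Two colors suffice for all the examples. Let $k=n-1$. Given $V_1,\dots,V_k\in[0,1)$, put $T_i=(i-1+V_i)/k$, and color $x$ according to the parity of $\#\{i:T_i<x\}$. This defines a pattern with $n$ cells. If $V_1>0$, its break points are $T_1,\dots,T_k$, and all are jumps.

The jump $T_i$ is almost surely regular if $V_i$ is uniformly distributed. It is almost surely singular if $V_i$ lies in a fixed set of measure zero. Estimates $\hat V_i\in[0,1)$ define a pattern in the same way, and its loss is at most $k^{-1}\sum_i|V_i-\hat V_i|$.

For $0\le v<1$, the color at $(i-1+v)/k$ tells whether $V_i\ge v$. This gives the following fact, in which expansions are taken not to end in repetitions of the largest digit.

(∗) *If the first $t$ digits of $V_i$ in some base can form only $N$ different words, then $N$ sample points determine these digits.*

Indeed, let $v$ run through the $N$ possible truncations of $V_i$. The true one is the largest which does not exceed $V_i$.

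**THEOREM 5.1.** *Let $0\le s\le n-2$. There is an a priori distribution under which the pattern has $n-1$ jumps, of which $s$ are singular and the others are uniformly distributed on intervals, and for which $B_r=O(\varphi_s(r))$.*

**PROOF.** Let $V$ be uniform on $[0,1)$ and put $V_1=\dots=V_{k-s}=V$. For $s=0$ the result is (2.1). For $s\ge1$ we must define the remaining variables. As in the binning of Slepian and Wolf (1973), each of them leaves an ambiguity about $V$ which the other observations remove.

*First case: $s\ge2$.* Let $d_1,d_2,\dots$ be the binary digits of $V$, and put

$$V_{k-s+i}=\sum_{j\ge1}d_{(j-1)s+i}\,2^{-sj}\qquad(i=1,\dots,s).$$

In base $2^s$ these variables have only the digits 0 and 1, so they lie in a null set. By (∗), $s2^t$ sample points give the first $t$ digits of all of them, and hence the first $st$ binary digits of $V$. Every $V_i$ is then known to within $2^{-st}$. Thus $B_{s2^t}\le2^{-st}$, and $B_r=O(r^{-s})$ by monotonicity.

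*Second case: $s=1$.* The variable $V_k=U$ is obtained by moving $V$ slightly to the right whenever it falls just short of a future sample point. The moves will be frequent enough to make $U$ singular, yet so short that those not yet detected cause little loss.

**(a) Construction.** Let $d_1,d_2,\dots$ now be the digits of $V$ in base 4. For $i\ge32$, let $L_i$ be the largest integer with $4^{L_i+1}\le i/2$. Then $L_i$ is nondecreasing, $1\le L_i\le i$, and

$$2/i\le4^{-L_i-1}<8/i.\tag{5.1}$$

Say that a sequence of digits has a *mark at $i$* if $i\ge32$ and its digits in positions $i,\dots,i+L_i$ are $1,3,\dots,3$. Let $\xi_i$ be the indicator that $V$ has a mark at $i$, so that $E\xi_i=4^{-L_i-1}$.

Two marks cannot overlap, since the first digit of the later one would be both 1 and 3. Replace every mark $1,3,\dots,3$ of $V$ by $2,0,\dots,0$, and call the resulting number $U$. Digits different from 3 remain different from 3, so the new sequence is the expansion of $U$, and $U<1$. Moreover

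$$U=V+\sum_{i\ge32}\xi_i\,4^{-i-L_i}.\tag{5.2}$$

The sequence of $U$ has no mark. Such a mark would consist of unchanged digits, so it would be a mark of $V$ and would have been replaced. Also, $\xi_i=1$ if and only if the $i$th digit of $V$ is 1 and the $i$th digit of $U$ is 2.

**(b) The possible values of $U$.** Call a finite word *admissible* if it contains no complete mark. Let $N_t$ be the number of admissible words of length $t$, and put $p_t=4^{-t}N_t$. Since $N_t\le4N_{t-1}$, the sequence $p_t$ is nonincreasing. We use the usual counting argument for words avoiding a block which cannot overlap itself (see Guibas and Odlyzko (1981)).

Let $t=i+L_i$. Take an admissible word of length $i-1$ and append a 1 followed by $L_i-1$ threes. The result is admissible. A mark beginning before position $i$ cannot pass through the 1 there, the mark at $i$ is incomplete, and no later position holds a 1. One more 3 makes the word inadmissible. Therefore $N_t\le4N_{t-1}-N_{i-1}$, and by (5.1)

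$$p_t\le p_{t-1}-4^{-L_i-1}p_{i-1}\le(1-2/i)\,p_{t-1}.$$

The numbers $i+L_i$ are distinct, and $i+L_i\le2i$. So for every $t\ge64$, with $g=\lfloor t/2\rfloor$,

$$p_t\le\prod_{i=32}^{g}\Big(1-\frac2i\Big)=\frac{930}{g(g-1)}\le\frac C{t^2}.\tag{5.3}$$

In particular $U$ lies in a fixed null set.

**(c) The sample points.** For $j\ge64$ let $t=j+\lceil\log_2j\rceil$, so that

$$4^jj^2\le4^t\le4^{j+1}j^2.$$

By (∗) and (5.3), the first $j$ digits of $V$ and the first $t$ digits of $U$ are determined by $4^j+N_t\le C4^j$ sample points. These digits determine $\xi_i$ for all $i\le j$.

Let $\hat U$ be the truncation of $U$ to $t$ digits, and put

$$\hat V=\max\Big(0,\ \hat U-\sum_{32\le i\le j}\xi_i\,4^{-i-L_i}\Big).$$

Then $|U-\hat U|\le4^{-t}\le4^{-j}j^{-2}$. By (5.2) and (5.1),

$$E|V-\hat V|\le4^{-t}+\sum_{i>j}4^{1-i}\big(4^{-L_i-1}\big)^2\le4^{-t}+\frac{64}{j^2}\sum_{i>j}4^{1-i}\le\frac{87}{4^jj^2}.$$

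Thus $C4^j$ points give a risk of at most $87\cdot4^{-j}j^{-2}$. Taking the largest $j$ with $C4^j\le r$, we obtain $B_r=O(1/(r\log^2r))$. $\square$

Theorems 4.1 and 5.1, with $s=n-2$, give the answer in terms of the number of cells alone.

**COROLLARY 5.1.** *Consider the a priori distributions on $m,n$-patterns which have a regular jump with positive probability. The rate*

$$\frac1r\quad(n=2),\qquad\frac1{r\log^2r}\quad(n=3),\qquad\frac1{r^{n-2}}\quad(n\ge4)$$

*is the fastest possible: $B_r=O(\varphi_{n-2}(r))$ for some such distribution, and $B_r=o(\varphi_{n-2}(r))$ for none.*

The final example shows that Theorems 4.2 and 4.3 are sharp. With $\omega(r)=\log r$, it also shows that the upper limit in Theorem 4.1 cannot be replaced by a lower limit when $n\ge3$ and $s\le n-2$.

**THEOREM 5.2.** *Let $n\ge3$ and let $\omega(r)\to\infty$. There is an a priori distribution with $n-1$ jumps, each uniformly distributed on an interval, such that*

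$$\liminf_{r\to\infty}r^{n-1}B_r/\omega(r)=0$$

*and, for every $c>0$,*

$$\liminf_{l\to\infty}\frac1l\,\#\{j<l:B_{2^j}\ge c2^{-j}\}\le\frac1{n-1}.$$

**PROOF.** The binary digits of $V_1,\dots,V_k$ are defined in stages. At stage $t$, draw $k$ independent uniform binary words of length $w_t$, independently of the earlier stages. Append all $k$ words to the expansion of $V_i$, in cyclic order beginning with the $i$th. Each $V_i$ has independent fair digits, and so is uniform.

Put

$$\beta_0=0,\qquad\beta_t=\beta_{t-1}+kw_t,\qquad\alpha_t=\beta_{t-1}+w_t,\qquad r_t=k2^{\alpha_t}.$$

Choose the $w_t$ successively, so large that $w_t\ge t(\beta_{t-1}+1)$ and $\omega(r_t)\ge t\,2^{(k-1)\beta_{t-1}}$.

By (∗), $r_t$ sample points give the first $\alpha_t$ digits of each $V_i$. These contain all the words of the first $t$ stages, and so determine the first $\beta_t$ digits of each $V_i$. Hence $B_{r_t}\le2^{-\beta_t}$, and

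$$r_t^kB_{r_t}\le k^k2^{(k-1)\beta_{t-1}}\le k^k\omega(r_t)/t.$$

This proves the first assertion.

If $j\ge\alpha_t+\log_2k$, then $2^jB_{2^j}\le2^{j-\beta_t}$. So for fixed $c$, at most $\alpha_t+O(1)$ integers $j<\beta_t$ satisfy $2^jB_{2^j}\ge c$. Since $\alpha_t/\beta_t\to1/k$, the second assertion follows. $\square$

## 6. Appendix

This section contains the proof of Proposition 2.1.

The event in the definition of class $s$ is a countable union of events on each of which:

- the type is fixed, and so is the set of indices of the regular break points;
- $T_i\in I_i$ for all $i$, where the $I_i\subset(0,1)$ are fixed disjoint closed intervals with rational end points;
- $f(T_i)\le M_0$ for all regular $T_i$, where $M_0\ge4$ is a fixed integer.

Let $G$ be one of these events with positive probability, and put $M=M_0/\lambda(G)$. Let $J$ be the set of indices of the regular jumps, and $J'$ that of the singular break points.

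*Proof of (1).* If $T_i$ is regular on $G$, then for every Borel set $E$,

$$P(T_i\in E)\le\frac{\nu\big((E\setminus S)\cap\{f\le M_0\}\big)}{\lambda(G)}\le M|E|.$$

*Proof of (2).* A break point with index outside $J\cup J'$ is regular and has the same color on both sides. By the preceding inequality it almost surely avoids $D$, so giving it the surrounding color does not change $a|_D$. Once this is done for all such points, the color at $y$ is determined by the type and the signs of $y-T_i$, $i\in J\cup J'$. For $y\in D$, these signs are determined by the $[T_i]_D$.

*Proof of (3).* Fix $i\in J$. On $G$, the colors immediately to the left and right of $T_i$ are fixed and different. For $t\in I_i$, let $g_t$ be the coloring of $I_i$ with the first color to the left of $t$ and the second elsewhere. For a pattern $b$, put

$$\rho(b,t)=|\{x\in I_i:b(x)\ne g_t(x)\}|.$$

This is continuous in $t$. Let $\tau_i(b)$ be a point where it is least.

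The colorings $g_t$ and $g_{t'}$ differ on a set of length $|t-t'|$, and on $G$ we have $a=g_{T_i}$ almost everywhere in $I_i$. Hence on $G$,

$$|T_i-\tau_i(b)|\le\rho(b,T_i)+\rho(b,\tau_i(b))\le2\rho(b,T_i)\le2\ell(a,b).$$

Let $D$ have at most $r$ points, and let $\delta$ be a rule with risk $R$ relative to $\lambda$. The estimate $\hat T_i=\tau_i(\delta(a|_D))$ then satisfies

$$E|T_i-\hat T_i|\le2R/\lambda(G).\tag{6.1}$$

It takes at most $m^r$ values. By (1), its error exceeds $1/(4Mm^r)$ with probability at least $\frac12$. So (6.1) bounds $R$ below by a positive number independent of $D$ and $\delta$, and $B_r>0$.

We may therefore choose $D=D_r$ and $\delta$ with $R\le2B_r$. For every $i\in J$, (6.1) then gives $E|T_i-\hat T_i|\le4B_r/\lambda(G)\le MB_r$. $\square$
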